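\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Wigner Matrices Beyond the Sigma-Model:\\
the Unitary Ramp and Plateau to All Orders in $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level correlations are studied to all orders in $1/N$ for Wigner matrices with equal off-diagonal variances and bounded moments. The entries may be discrete. For times up to any fixed multiple of $N$, the correlation functions in the orthogonal and unitary classes are obtained from the Gaussian ones by operators built from reparametrizations of the energy axis. In the unitary class, the spectral form factor is then shown to have no power corrections on either side of the Heisenberg time. For a smooth window in the bulk, and up to an error smaller than every power of $1/N$, it is linear from $t=N^\epsilon$ to $\epsilon N$ below the smallest Heisenberg time in the window. It is constant from $\epsilon N$ above the largest one to any fixed multiple of $N$. The higher cumulants vanish, to the same accuracy, in a corresponding range below the Heisenberg time. For exchangeable ensembles in this class, the smoothed bulk density-density correlator has a complete expansion in which only the leading term is singular at equal energies.
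\end{abstract}

\section{Introduction}

Wigner's original model of a complex quantum system was a large matrix with independent entries. Its Gaussian versions, the GOE and the GUE, can be solved exactly \cite{Mehta}. In the limit of large size, their level correlations are shared by the other ensembles of the same symmetry class. This paper is about how accurately they are shared at finite size.

A \emph{Wigner matrix} is an $N\times N$ Hermitian matrix $H_{ij}=h_{ij}/\sqrt N$ whose entries $h_{ij}$, $i\le j$, are independent and satisfy
\begin{equation}
\av{h_{ij}}=0,\qquad \av{|h_{ij}|^2}=1\quad(i\ne j),\qquad
\av{|h_{ij}|^p}\le C_p\quad\mbox{for all }p .
\label{eq:wigner}
\end{equation}
In the \emph{orthogonal class} ($\beta=1$) the entries are real. In the \emph{unitary class} ($\beta=2$) they are complex, with $\av{h_{ij}^2}=0$ for $i\neq j$. The ensemble is called \emph{exchangeable} if all $h_{ij}$ with $i\ne j$, on both sides of the diagonal, have one law, all $h_{ii}$ have another, and neither law depends on $N$. The Heisenberg time at energy $E$ is $2\pi$ times the semicircle level density,
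\[
T(E)=N\sqrt{(4-E^2)_+}\,.
\]

In the supersymmetry method \cite{Efetov}, the universal correlations come from the zero-dimensional $\sigma$-model and the corrections come from massive modes. Their effect in disordered metals was worked out in \cite{KM,AA}. Lu\v{c}i\'{c} \cite{Lucic} kept the quadratic massive fluctuations in the GUE, for an energy difference $\omega$ of order $1/N$ or of order one. In the second regime, after smoothing over a few level spacings, he recovered the correlator of Br\'ezin and Zee \cite{BZ} and found a correction with the prefactor $N^{-4}\omega^{-6}$. He left open whether the omitted fluctuations contribute at the same order, and he proposed treating other symmetry classes and non-Gaussian ensembles. For unitary invariant ensembles the loop equations give the smoothed correlator to every order, and the corrections are regular at $\omega=0$ \cite{ACKM}. The GUE form factor was analysed in \cite{BH}.

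For non-Gaussian Wigner matrices there is no usable joint eigenvalue density. Universality of the limiting local statistics is known \cite{TV,BEYY,EY}, and Bourgade and Huang recently derived it from loop equations (see \cite{GHW}). The macroscopic covariance was found in \cite{KKP}. He and Knowles \cite{HK} computed the first subleading terms of the two-point function averaged over mesoscopic windows, and saw that the $\omega^{-4}$ term is absent in the unitary class. Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES} obtained the asymptotics of the form factor for $t\ll N^{5/11}$. The closest work is that of Erd\H{o}s and Kolupaiev \cite{EK}. In the unitary class they proved that all powers of $(N\eta)^{-1}$ cancel in the higher cumulants of $\eta\Tr(H-E-i\eta)^{-1}$. Their bound is $O(N^{-1/2})$ for the third cumulant and $O(N^{-1})$ for the others. It requires $\eta\ge N^{-1+\epsilon}$ and a support condition that excludes entries with finitely many values.

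In this paper the cancellation is established to every order in $1/N$, on both sides of the Heisenberg time, and under (\ref{eq:wigner}) alone. Fix a real $w\in C_c^\infty(\R)$ and $\epsilon,\Lambda,K>0$. In the unitary class we prove that
\begin{equation}
\big\langle|\Tr w(H)e^{itH}|^2\big\rangle=O(N^{-K})+
\begin{cases}
\dfrac{|t|}{2\pi}\displaystyle\int w^2, & N^\epsilon\le|t|\le\min\limits_{\supp w}T-\epsilon N,\\[10pt]
\av{\Tr w(H)^2}, & \max\limits_{\supp w}T+\epsilon N\le|t|\le\Lambda N.
\end{cases}
\label{eq:main}
\end{equation}
In particular, $\av{|\Tr e^{itH}|^2}=N+O(N^{-K})$ for $(2+\epsilon)N\le|t|\le\Lambda N$. This holds, for example, when the off-diagonal entries are uniform on $\{\pm1,\pm i\}$. Theorems \ref{th:ramp} and \ref{th:plateau} give the corresponding statements for all $n$-point functions. They are counterparts of the exact results of Diaconis and Shahshahani \cite{DS} and of Rains \cite{Rains} for Haar unitary matrices. A term $N^{-4}\omega^{-6}$ in the smoothed correlator would add a multiple of $N^{-2}|t|^5$ to the first line of (\ref{eq:main}), so no such term can remain once all fluctuations are included.

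The reason for (\ref{eq:main}) is Theorem \ref{th:rep}, which holds in both classes. Along the interpolation from the Gaussian ensemble to $H$, each correlation function obeys a closed equation, to all orders, whose generator is a polynomial in vector fields on the energy axis. Linear identities that are covariant under changes of the energy variable therefore pass from the Gaussian ensemble to all the others.

The proof starts from the derivative bounds used in comparison arguments \cite{TV,EY} and from the cumulant expansion \cite{KKP}. It adds a Ward identity, an approximate form of Weingarten's recursion \cite{Weingarten}. No higher moments are matched, and relaxation of Dyson Brownian motion is not used. Changes of the energy variable were used for invariant ensembles in \cite{Shch,BFG}, and corrections appear as differential operators acting on the universal correlator already in \cite{KM}. The GUE identities are proved by the bosonization argument of Tomonaga and of Mattis and Lieb \cite{Tomonaga,ML}.

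Section \ref{sec:review} collects the standard tools. The closed equation is derived and solved in section \ref{sec:beyond}, and it is applied to the correlation functions in section \ref{sec:cor}. Appendix \ref{ap:bound} contains an a priori bound and appendix \ref{ap:gue} the GUE calculations.

\section{Short Review of the Cumulant Expansion}
\label{sec:review}

Put $\gamma=2/\beta$. Let $H_0$ be an independent GOE or GUE matrix, with diagonal variance $\gamma/N$, and set
\[
H_u=uH+\sqrt{1-u^2}\,H_0,\qquad \av{F}_u=\av{F(H_u)},\qquad 0\le u\le1 .
\]
Every $H_u$ is a Wigner matrix, and the moments of its entries are polynomials in $u$. Constants may depend on the $C_p$ and on the fixed parameters, but not on $N$ or $u$. A quantity is \emph{negligible} if it is $O(N^{-K})$ for every $K$.

Define the derivatives $\partial_{ij}$ by $dF=\sum_{ij}\partial_{ij}F\,dH_{ji}$, with $\partial_{ij}=\partial_{ji}$ if $\beta=1$. Thus $\partial_{ij}H_{kl}=\delta_{il}\delta_{jk}$ for $\beta=2$, and the right side is symmetrized in $i,j$ for $\beta=1$. A \emph{monomial} is a product of these derivatives. Let
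\begin{equation}
\|F\|_r=\sup_u\Big\langle\sup_{m,X}|mF(H_u+X)|^2\Big\rangle^{1/2}.
\label{eq:norm}
\end{equation}
Here $m$ runs over the monomials of degree at most $r$. The matrix $X$ is in the same symmetry class and has at most $r$ non-zero entries, each of modulus at most $\Delta=\max_{ij}(|H_{ij}|+|(H_0)_{ij}|)$.

\begin{lemma}\label{le:exp}
Let $z$ be a random vector of fixed dimension with bounded moments, and $p$ a fixed polynomial. Define $a_\alpha$ by the formal series $\sum a_\alpha\theta^\alpha=\av{p(z)e^{\theta\cdot z}}/\av{e^{\theta\cdot z}}$. For smooth $g$ with bounded derivatives,
\[
\av{p(z)g(z/\sqrt N)}=\sum_{|\alpha|<J}a_\alpha N^{-|\alpha|/2}\av{(\partial^\alpha g)(z/\sqrt N)}+\mathcal E,
\]
\[
|\mathcal E|\le CN^{-J/2}\Big\langle(1+|z|)^C\sup_{|\alpha|=J,\;0\le s\le1}|(\partial^\alpha g)(sz/\sqrt N)|\Big\rangle .
\]
\end{lemma}

\begin{proof}
By the definition of $a_\alpha$, $\mathcal E=0$ when $g$ is a polynomial of degree less than $J$. Subtract from $g$ its Taylor polynomial at $0$ and estimate the Taylor remainders.
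\end{proof}

For linear $p$ this is the cumulant expansion. We use it with $z$ formed from boundedly many entries and with $g=mF$, conditionally on the remaining randomness. The coefficients then factor over the distinct entries, and $\mathcal E=O(N^{-J/2}\|F\|_r)$ for some $r$. In $\av{H_{ij}\,g}_u$ with $i\ne j$, the first term is
\begin{equation}
\frac\gamma N\av{\partial_{ij}g}_u .
\label{eq:second}
\end{equation}

Let $\lambda_i$ be the eigenvalues. For $f\in C_c^\infty(\R^n)$ put
\[
S_n(f)=\sum_{i_1,\dots,i_n}f(\lambda_{i_1},\dots,\lambda_{i_n}),
\]
and let $S_n^{\neq}(f)$ be the same sum over distinct indices. So $\av{S^{\ne}_n(f)}$ is the integral of $f$ against the $n$-point correlation function. A \emph{wave packet} is a function
\[
f(x)=W(x)e^{iN\xi\cdot x},\qquad |\xi_a|\le\Lambda,
\]
with $W$ smooth and supported in a fixed compact set. The constant $\Lambda$ is arbitrary, so wave packets resolve any fixed fraction of the level spacing.

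\begin{lemma}\label{le:bound}
For every $r$ there are $C,M$ such that all wave packets satisfy
\begin{equation}
\|S_n(f)\|_r\le CN^{n+1}\|W\|_{C^M}.
\label{eq:apriori}
\end{equation}
\end{lemma}

This follows from the local semicircle law; see appendix \ref{ap:bound}. What matters is that the power of $N$ does not grow with $r$.

\section{Reparametrizations Beyond the $\sigma$-model}
\label{sec:beyond}

Throughout this section $F$ is \emph{invariant}: it depends only on the spectrum, and it is smooth with bounded derivatives for each $N$. The operators
\[
L_k=\frac1N\sum_{ij}(H^{k-1})_{ij}\,\partial_{ji},\qquad k\ge1,
\]
act on such functions as $N^{-1}\sum_i\lambda_i^{k-1}\partial/\partial\lambda_i$. They generate polynomial changes of the energy variable of size $1/N$. Our aim is to express $d\av F_u/du$ through them.

Call a constant-coefficient polynomial $B$ in the $\partial_{ij}$ \emph{bounded} if its degree and the sum of the moduli of its coefficients are $O(1)$. The coefficients may be polynomials in $u$. Then $|\av{BF}_u|\le C\|F\|_r$. Write $A\equiv A'$ if, for every $J$, there are a bounded $B$ and an $r$, both independent of $F$, such that
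\begin{equation}
\av{(A-A')F}_u=N^{-1/2}\av{BF}_u+O(N^{-J}\|F\|_r).
\label{eq:equiv}
\end{equation}
The relations below are uniform over monomials of a given degree. They can therefore be summed with coefficients of bounded total modulus.

The two index positions of each factor of a monomial are its \emph{slots}. For $\beta=1$ any two distinct slots are \emph{compatible}. For $\beta=2$ one must be a first index and the other a second index. A \emph{pairing} divides all slots into compatible pairs with equal indices. Giving each pair its own new index turns the monomial into a product of disjoint cycles $\partial_{a_1a_2}\partial_{a_2a_3}\cdots\partial_{a_ka_1}$. For each partition $\mu$, fix one such product $c_\mu$ with cycle lengths $\mu$.

\begin{lemma}\label{le:ward}
Every monomial satisfies $m\equiv\sum_\pi c_{\mu(\pi)}$, where $\pi$ runs over its pairings and $\mu(\pi)$ lists the resulting cycle lengths. If $m$ is cubic in $\partial_{ab},\partial_{ba}$ with $a\ne b$, then even $N^{1/2}m\equiv0$.
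\end{lemma}

\begin{proof}
By invariance the matrix $(\partial_{ij}F)$ commutes with $H$. That is,
\[
\mathcal J_{ij}F=0,\qquad \mathcal J_{ij}=\sum_k(H_{ik}\partial_{kj}-H_{kj}\partial_{ik}).
\]
For every monomial $m'$ this gives the Ward identity
\begin{equation}
\av{[m',\mathcal J_{ij}]F}_u=-\av{\mathcal J_{ij}m'F}_u .
\label{eq:ward}
\end{equation}
Expand the right side in $H_{ik}$ and $H_{kj}$ by Lemma \ref{le:exp}. By (\ref{eq:second}) the second cumulants give $\gamma N^{-1}(\partial_{ik}\partial_{kj}-\partial_{kj}\partial_{ik})=0$, apart from two terms of size $O(N^{-1})$ due to diagonal entries. The higher cumulants have coefficients $O(N^{-3/2})$ for each $k$. Hence $[m',\mathcal J_{ij}]\equiv0$.

The commutator is determined by the Leibniz rule and
\[
[\partial_{ab},\mathcal J_{ij}]=\delta_{bi}\partial_{aj}-\delta_{aj}\partial_{ib},
\]
where for $\beta=1$ the right side is symmetrized in $a,b$. Choose a slot of $m$, with index $i$, and an index $j$ absent from $m$. Let $m'$ be $m$ with the chosen slot changed to $j$. Use $\mathcal J_{ij}$, or $\mathcal J_{ji}$ if $\beta=2$ and the slot is a second index. The result is
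\begin{equation}
m\equiv\sum_\sigma m^\sigma .
\label{eq:move}
\end{equation}
Here $\sigma$ runs over the slots with index $i$ that are compatible with the chosen one, and $m^\sigma$ has both slots changed to $j$. The sum may be empty. Repeating (\ref{eq:move}) until the original indices are used up produces each pairing once. For an index carried by exactly two compatible slots, (\ref{eq:move}) just replaces it by any unused index. Boundedly many such moves bring each product of cycles to $c_\mu$.

For the last claim, apply (\ref{eq:move}) only at the index $a$. It has three slots, so the main term is eventually zero. The corrections come from the right side of (\ref{eq:ward}) with $b\notin\{i,j\}$. Those with $k=b$ have total weight $O(N^{-3/2})$. Those with $k\ne b$ have total weight $O(N^{-1/2})$ and still have exactly three slots with index $b$. They have no pairing, so they are $\equiv0$ and gain another factor $N^{-1/2}$.
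\end{proof}

The cycles are next traded for reparametrizations. For $\mu=(\mu_1,\dots,\mu_l)$ let
\[
D_\mu=N^{-l}\sum_{i_1,j_1,\dots,i_l,j_l}\ \prod_{a}(H^{\mu_a-1})_{i_aj_a}\prod_a\partial_{j_ai_a},
\]
with all derivatives on the right. The operator $L_k$ maps $H^{p}$ to $pN^{-1}H^{p+k-2}$. By induction on $l$,
\begin{equation}
D_\mu=L_{\mu_1}\cdots L_{\mu_l}+N^{-1}\times(\mbox{a polynomial in }N^{-1}\mbox{ and the }L_k).
\label{eq:order}
\end{equation}

\begin{lemma}\label{le:cycles}
There are constants $d_{\mu\nu}$, depending only on $\beta$, with
\[
D_\mu\equiv\gamma^{|\mu|-l}c_\mu+\sum_{|\nu|<|\mu|}d_{\mu\nu}c_\nu .
\]
In particular,
\begin{equation}
D_{11}\equiv c_{11},\quad D_2\equiv\gamma c_2,\quad D_{22}\equiv\gamma^2c_{22},\quad D_4\equiv\gamma^3c_4+2\gamma c_2 .
\label{eq:low}
\end{equation}
\end{lemma}

\begin{proof}
Write the matrix powers as sums over $l$ paths, the $a$-th having $\mu_a-1$ steps from $i_a$ to $j_a$. Group the terms by their pattern of equal indices. Suppose that the union of the paths has $v$ vertices and $e$ distinct unoriented edges. It has at most $l$ components, so $v\le e+l$.

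Apply Lemma \ref{le:exp} to the entries on these edges. An edge that is crossed $p$ times and receives $p'$ derivatives contributes $O(N^{-(p+p')/2})$. The case $p+p'=1$ does not occur, because the entries are centred. The total weight of the pattern is therefore $O(N^{v-e-l})$. It is $O(N^{-1/2})$ unless the paths span $l$ disjoint trees and $p+p'=2$ on every edge.

A path in a tree crosses the edges between its endpoints an odd number of times. It crosses every other edge equally often in the two directions. In the leading terms, the former edges are thus crossed once and give $\gamma N^{-1}\partial_{ij}$, by (\ref{eq:second}). The latter are crossed twice and give $N^{-1}$. Together with $\partial_{j_ai_a}$, the $a$-th path yields a cycle of length at most $\mu_a$, with equality only if the path is self-avoiding. Each pattern has $N^v(1+O(N^{-1}))$ labellings, and Lemma \ref{le:ward} brings each of them to some $c_\nu$. This proves the claim. For $D_4$ the leading patterns are $abcd$, $abac$ and $abcb$.
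\end{proof}

The first deviations from the Gaussian ensemble are measured by
\[
s_2=\frac1N\sum_i\av{h_{ii}^2}-\gamma,\qquad
s_4=\binom N2^{-1}\sum_{i<j}\av{|h_{ij}|^4}-1-\gamma .
\]

\begin{lemma}[The closed equation]\label{le:closed}
Let
\[
Q_u=\frac{u^2s_2}{2}(L_1^2+L_2)+\frac{u^4s_4}{4}(L_2^2+L_4-2L_2).
\]
For every $J$ there are an $r$ and a non-commutative polynomial $R_u$ in finitely many $L_k$ such that, for all invariant $F$,
\begin{equation}
\frac d{du}\av F_u=\Big\langle\Big(\frac{dQ_u}{du}+N^{-1/2}R_u\Big)F\Big\rangle_u+O(N^{-J}\|F\|_r).
\label{eq:closed}
\end{equation}
The words that occur in $R_u$ belong to a finite set independent of $N$. Their coefficients are $O(1)$ and polynomial in $u$. For an exchangeable ensemble they are fixed polynomials in $u$ and $N^{-1/2}$.
\end{lemma}

\begin{proof}
The relations of Lemma \ref{le:cycles} are triangular and can be inverted. With Lemma \ref{le:ward}, this shows that every bounded $B$ is $\equiv$ a combination of the $D_\mu$ with bounded coefficients. The correction in (\ref{eq:equiv}) is again a bounded polynomial, with an extra factor $N^{-1/2}$. After $2J$ repetitions, and by (\ref{eq:order}),
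\begin{equation}
\av{BF}_u=\av{RF}_u+O(N^{-J}\|F\|_r),
\label{eq:reduce}
\end{equation}
where $R$ is a polynomial in the $L_k$ of the kind described.

Now differentiate $\av F_u$, integrate the $H_0$ term by parts, and apply Lemma \ref{le:exp} to the entries of $H$. The off-diagonal second cumulants cancel. Up to the error in (\ref{eq:closed}), the derivative is the average of
\[
\Big[\frac d{du}\Big(\frac{u^2}{2N}\sum_i(\av{h_{ii}^2}-\gamma)\partial_{ii}^2
+\sum_{p=3,4}\frac{u^p}{p!\,N^{p/2}}\sum_{i<j}\kappa_p^{ij}\Big)+N^{-1/2}B\Big]F .
\]
Here $B$ is bounded, and $\kappa_p^{ij}$ is the $p$-th cumulant of $h_{ij}\partial_{ji}+h_{ji}\partial_{ij}$, with the derivatives treated as numbers.

The term $p=3$ is $\equiv0$ by the last part of Lemma \ref{le:ward}. Counting pairings gives $\partial_{ii}^2\equiv c_{11}+\gamma c_2$ and
\[
\partial_{ij}^4\equiv3c_{22}+6c_4\quad(\beta=1),\qquad
\partial_{ij}^2\partial_{ji}^2\equiv2c_{22}+2c_4\quad(\beta=2).
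\]
For $\beta=2$ the other quartic monomials have no pairings. The two displayed monomials occur in $\kappa_4^{ij}$ with $16$ and $6$ times $\av{|h_{ij}|^4}-1-\gamma$, respectively. In both classes, the expression being differentiated is therefore
\[
\equiv\frac{u^2s_2}2(c_{11}+\gamma c_2)+\frac{u^4s_4}4(\gamma^2c_{22}+\gamma^3c_4),
\]
and the same holds with $u^p$ replaced by $pu^{p-1}$ throughout. Equation (\ref{eq:closed}) follows from (\ref{eq:low}), (\ref{eq:order}) and (\ref{eq:reduce}).

In an exchangeable ensemble, $\av{mF}_u$ depends only on the pattern of equal indices in $m$. Collect equal patterns at each step. The number of labellings of a pattern is a polynomial in $N$, so all coefficients are fixed polynomials in $u$ and $N^{-1/2}$.
\end{proof}

On test functions, let $L_k=N^{-1}\sum_{a}x_a^{k-1}\partial/\partial x_a$. A linear map $\Phi$ from $C_c^\infty(\R^n)$ to invariant functions is \emph{covariant} if $L_k\Phi(f)=\Phi(L_kf)$ for all $k$ and $\Phi$ obeys the bounds (\ref{eq:apriori}). The map $S_n$ is covariant. So is $S_n^{\neq}$, since by inclusion-exclusion it is a combination of maps $S_{n'}$ applied to restrictions of $f$ to diagonals. Put $p_k=\sum_a\xi_ax_a^{k-1}$ and
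\begin{equation}
q(x,\xi)=\frac{s_2}2\big(-p_1^2+ip_2\big)+\frac{s_4}4\big(-p_2^2+ip_4-2ip_2\big).
\label{eq:q}
\end{equation}

\begin{theorem}\label{th:rep}
Let $H$ be a Wigner matrix in the orthogonal or unitary class, and fix $n,K$. There is a differential operator $\mathcal P$ in $x$, with coefficients polynomial in $(x,\xi)$, such that for every covariant $\Phi$ and every wave packet
\begin{equation}
\big\langle\Phi(We^{iN\xi\cdot x})\big\rangle_1
=\big\langle\Phi\big(e^{q}\,(W+N^{-1/2}\mathcal PW)\,e^{iN\xi\cdot x}\big)\big\rangle_0
+O(N^{-K}\|W\|_{C^M})
\label{eq:rep}
\end{equation}
for some $M$ independent of $N$. The order of $\mathcal P$, and the degrees and coefficients of its polynomials, are bounded uniformly in $N$. For an exchangeable ensemble, $\mathcal P$ is a polynomial in $N^{-1/2}$ with coefficients independent of $N$.
\end{theorem}

\begin{proof}
On the amplitude of a wave packet, $L_k$ acts as $ip_k+N^{-1}\sum_ax_a^{k-1}\partial/\partial x_a$. The generator in (\ref{eq:closed}) thus acts as $dq_u/du+N^{-1/2}\mathcal B_u$. Here $q_u$ is (\ref{eq:q}) with $s_2,s_4$ replaced by $u^2s_2,u^4s_4$, and $\mathcal B_u$ is an operator of the same kind as $\mathcal P$. The conjugate $\mathcal A_u=e^{q_u-q}\mathcal B_ue^{q-q_u}$ is also of this kind. Define
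\[
W_u=e^{q-q_u}\sum_{j=0}^{2J-1}N^{-j/2}\int_{u<u_1<\dots<u_j<1}\mathcal A_{u_1}\cdots\mathcal A_{u_j}W\,du_1\cdots du_j .
\]
Then $W_1=W$ and $\supp W_u\subset\supp W$. Moreover,
\[
\frac{dW_u}{du}+\Big(\frac{dq_u}{du}+N^{-1/2}\mathcal B_u\Big)W_u=O(N^{-J})
\]
in every $C^{M'}$ norm, with constants controlled by finitely many derivatives of $W$. By covariance, (\ref{eq:closed}) and (\ref{eq:apriori}),
\[
\frac d{du}\big\langle\Phi(W_ue^{iN\xi\cdot x})\big\rangle_u=O(N^{n+1-J}\|W\|_{C^M}).
\]
Take $J\ge K+n+1$ and integrate over $u$.
\end{proof}

The term $\frac14s_4(L_4-2L_2)$ moves a level at $x$ by $s_4(x^3-2x)/4N$, which is the shift predicted in \cite{TV4}. The terms $L_1^2$ and $L_2^2$ describe a diffusion of the centre and of the width of the spectrum. This diffusion runs backwards when $s_2$ or $s_4$ is negative, which does no harm because $\xi$ is bounded.

\section{The Correlation Functions}
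\label{sec:cor}

The operator in (\ref{eq:rep}) neither changes the frequencies of a wave packet nor enlarges its support. So if $\av{\Phi(f)}_0$ is negligible for all amplitudes with given frequencies and support, then $\av{\Phi(f)}_1$ is negligible too. We apply this twice. Fix $w_1,\dots,w_n\in C_c^\infty(\R)$ and $\epsilon,\Lambda>0$. Put $f_a(x)=w_a(x)e^{it_ax}$, and write $\av{\cdots}^c$ for a joint cumulant.

\begin{theorem}[Ramp]\label{th:ramp}
Let $H$ be a Wigner matrix in the unitary class, and let $w_1$ be supported in a compact set $I\subset(-2,2)$. Suppose that $|t_1|\ge N^\epsilon$ and
\begin{equation}
\max\Big(\sum_{t_a>0}t_a,\ \sum_{t_a<0}|t_a|\Big)\le\min_IT-\epsilon N .
\label{eq:below}
\end{equation}
Then for all $n\ge1$ and $K$, uniformly in the times,
\[
\av{\Tr f_1(H)\cdots\Tr f_n(H)}^c=O(N^{-K})+
\begin{cases}\dfrac{\operatorname{sgn}t_1}{2\pi i}\displaystyle\int f_1'f_2\,dx,&n=2,\\[6pt]0,&n\ne2.\end{cases}
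\]
\end{theorem}

\begin{proof}
By complex conjugation we may assume $t_1>0$. For $2\le b\le n$ define
\[
\mathcal C_bf=\frac1{2\pi i}\int\frac{\partial f}{\partial x_1}\Big|_{x_1=x_b=x}dx,
\]
a function of the other $n-2$ variables. With $S_0$ the identity on constants, let
\begin{equation}
\Phi(f)=S_n(f)-\sum_{b=2}^nS_{n-2}(\mathcal C_bf).
\label{eq:stein}
\end{equation}
For any polynomial $v$,
\[
\frac{\partial}{\partial x_1}\Big(v(x_1)\frac{\partial f}{\partial x_1}+v(x_b)\frac{\partial f}{\partial x_b}\Big)\Big|_{x_1=x_b=x}
=\frac d{dx}\Big(v(x)\frac{\partial f}{\partial x_1}\Big|_{x_1=x_b=x}\Big),
\]
which integrates to zero. Hence $\mathcal C_bL_k=L_k\mathcal C_b$. Also, $\mathcal C_b$ maps wave packets to wave packets, at the cost of a factor $O(N)$ and one derivative of the amplitude. So $\Phi$ is covariant.

In appendix \ref{ap:gue} it is shown that $\av{\Phi(We^{it\cdot x})}_0$ is negligible for every amplitude supported in $\{x_1\in I\}$, with constants controlled by finitely many derivatives of $W$. By Theorem \ref{th:rep}, $\av{\Phi(f_1\otimes\dots\otimes f_n)}_1$ is negligible. With $F_a=\Tr f_a(H)$ this reads
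\[
\Big\langle F_1\prod_{b\ge2}F_b\Big\rangle=\sum_{b\ge2}\frac1{2\pi i}\int f_1'f_b\,dx\ \Big\langle\prod_{c\ne1,b}F_c\Big\rangle+O(N^{-K}).
\]
The left side also equals $\sum_{S\subset\{2,\dots,n\}}\av{F_1\prod_{b\in S}F_b}^c\av{\prod_{c\ge2,\,c\notin S}F_c}$. Condition (\ref{eq:below}) passes to subfamilies, and $|F_a|\le CN$. The theorem follows by induction on $n$.
\end{proof}

\begin{theorem}[Plateau]\label{th:plateau}
Let $H$ be a Wigner matrix in the unitary class. Suppose that all $|t_a|\le\Lambda N$ and that $|t_1|\ge T(E)+\epsilon N$ for every $E\in\supp w_1$. Then for all $n\ge1$ and $K$, uniformly in the times,
\[
\av{S_n^{\neq}(f_1\otimes\dots\otimes f_n)}=O(N^{-K}).
\]
The supports may contain the edges of the spectrum.
\end{theorem}

\begin{proof}
Appendix \ref{ap:gue} proves this for the GUE, with a general amplitude. Apply Theorem \ref{th:rep} to $\Phi=S_n^{\ne}$.
\end{proof}

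Take $f_1=we^{itx}$ with $w$ real, and $f_2=\bar f_1$. Theorem \ref{th:ramp} for $n=1,2$ gives the first line of (\ref{eq:main}). More generally, if $|t|\ge N^\epsilon$ and $k|t|\le\min_{\supp w}T-\epsilon N$, it gives
\[
\big\langle|\Tr w(H)e^{itH}|^{2k}\big\rangle=k!\Big(\frac{|t|}{2\pi}\int w^2\Big)^k+O(N^{-K}).
\]
The second line of (\ref{eq:main}) follows from Theorem \ref{th:plateau}, because $|\Tr f_1|^2=\Tr w^2+S_2^{\ne}(f_1\otimes f_2)$.

The event $\|H\|>3$ has negligible probability, so a window equal to one on $[-3,3]$ can be dropped. Let $(2+\epsilon)N\le|t|\le\Lambda N$ and fix integers $k_a$. Split $\prod_a\Tr e^{ik_atH}$ according to which eigenvalue indices coincide. By Theorem \ref{th:plateau}, a term is negligible unless the $k_a$ sum to zero in each group. The average is therefore, up to $O(N^{-K})$, what it would be if the phases $e^{it\lambda_j}$ were independent and uniform.

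\subsection{Large $\omega$ regime}

Condition (\ref{eq:below}) allows smoothing over just a few level spacings, as in \cite{Lucic}. With $\hat f(k)=\int f(x)e^{-ikx}dx$, let
\[
\Omega(f_1,f_2)=\frac1{4\pi^2}\int|k|\,\hat f_1(k)\hat f_2(-k)\,dk .
\]
The kernel of this form is the universal double pole $-1/(2\pi^2\omega^2)$.

\begin{corollary}\label{co:smooth}
For an exchangeable ensemble in the unitary class there are functions $B_0,B_1,\ldots\in C^\infty((-2,2)^2)$, independent of $N$, with the following property. If $w_1,w_2$ are supported in a compact $I\subset(-2,2)$, then for every integer $K\ge1$, uniformly in all $t_1,t_2$ satisfying (\ref{eq:below}),
\[
\av{\Tr f_1(H)\Tr f_2(H)}^c=\Omega(f_1,f_2)+\sum_{j=0}^{2K-1}N^{-j/2}\iint B_j(x,y)f_1(x)f_2(y)\,dx\,dy+O(N^{-K}).
\]
\end{corollary}

\begin{proof}
Haagerup and Thorbj\o rnsen \cite{HT} proved that, for smooth test functions with bounded derivatives, the GUE quantities $N^{-1}\av{\Tr g_1}$ and $\av{\Tr g_1\Tr g_2}^c$ have complete expansions in $N^{-2}$. By the Banach--Steinhaus theorem, the coefficients and the remainders are bounded by $C^M$ norms for functions with a fixed compact support. Let $r_N$ be the covariance for $H$ minus $\Omega$. Theorem \ref{th:rep} with $\xi=0$ and $n=1,2$ now gives distributions $B_j$ such that
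\begin{equation}
r_N(g_1,g_2)=\sum_{-4\le j\le J}N^{-j/2}B_j(g_1\otimes g_2)+O\big(N^{-(J+1)/2}\|g_1\|_{C^M}\|g_2\|_{C^M}\big),
\label{eq:macro}
\end{equation}
with $M=M(J)$. By (\ref{eq:rigid}), $B_j=0$ for $j<0$.

Put $b_j(t)=B_j(f_1\otimes f_2)$ and $|t|=\max|t_a|$. Suppose that (\ref{eq:below}) holds and $|t|\ge N^\delta$ for some $\delta>0$, say $|t_1|=|t|$. Then $\hat f_1$ is negligible on the half-line opposite to $t_1$. So $\Omega(f_1,f_2)$ is the integral in Theorem \ref{th:ramp}, up to a negligible error, and $r_N(f_1,f_2)$ is negligible.

Assume that $b_0,\dots,b_{J-1}$ decay faster than any power of $|t|$. For large $|t|$, use (\ref{eq:macro}) with $N=\lfloor|t|^A\rfloor$, where $A\ge2$ is fixed. It gives $b_J(t)=O(|t|^{2M-A/2})$. As $A$ is arbitrary, $b_J$ decays rapidly as well. By induction, every $(w_1\otimes w_2)B_j$ has a rapidly decaying Fourier transform, so $B_j$ is smooth.

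For $|t|\le N^\delta$ the claimed formula follows from (\ref{eq:macro}) with $J=2K$ and $\delta=1/(4M)$. For $|t|\ge N^\delta$, both $r_N$ and the $b_j$ are negligible.
\end{proof}

The sum $\Omega+B_0$ is the classical macroscopic covariance \cite{BZ,KKP}. No further term is singular at $\omega=0$, and the coefficient of the double pole is never corrected. The higher correlators have no singular part at all.

\begin{corollary}
Let $H$ be a Wigner matrix in the unitary class, let $n\ge3$, and let $I\subset(-2,2)$ be compact. If $\operatorname{Re}z_a\in I$ and $N^{-1+\epsilon}\le|\operatorname{Im}z_a|\le1$, then for every $\delta>0$
\[
\big\langle\Tr(H-z_1)^{-1}\cdots\Tr(H-z_n)^{-1}\big\rangle^c=O(N^\delta).
\]
\end{corollary}

\begin{proof}
Take $w\in C_c^\infty(-2,2)$ equal to one near $I$. The function $(1-w)/(x-z)$ has bounded derivatives and may be cut off outside $[-3,3]$. For $\operatorname{Im}z>0$ write $w/(x-z)=i\int_0^\infty we^{-it(x-z)}dt$, and use the conjugate formula for $\operatorname{Im}z<0$. The range $t>N^{1-\epsilon/2}$ is negligible. By multilinearity and Theorem \ref{th:ramp}, so is every term in which some $t$ exceeds $N^{\delta'}$. The remaining test functions have $C^1$ norm $O(N^{2\delta'})$. By (\ref{eq:rigid}) their cumulant is $O(N^{3n\delta'})$, and $\delta'>0$ is arbitrary.
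\end{proof}

In the normalization of \cite{EK} this bound is $\eta^nN^\delta$. Near the microscopic scale it is thus of order $N^{-n}$ up to a small power of $N$, compared with $N^{-1/2}$ or $N^{-1}$ there.

\subsection{Small $\omega$ regime}

Theorem \ref{th:rep} also gives the unsmoothed correlation functions in both classes. Let $g(y)=\int\varphi(\xi)e^{i\xi\cdot y}d\xi$ with any $\varphi\in C_c^\infty(\R^n)$, and let $W=1$ near $[-3,3]^n$. Multiply (\ref{eq:rep}) by $\varphi(\xi)e^{-iN\xi\cdot E}$ and integrate over $\xi$. Uniformly in $E=(E_1,\dots,E_n)$,
\[
\big\langle S_n^{\ne}\big(g(N(\cdot-E))\big)\big\rangle_1=\av{S_n^{\ne}(g_N)}_0+O(N^{-K}),
\]
\[
g_N(x)=W(x)\int\varphi(\xi)\,e^{q(x,\xi)}\big(1+N^{-1/2}(\mathcal P1)(x,\xi)\big)e^{iN\xi\cdot(x-E)}d\xi .
\]
All finite-size corrections are thereby reduced to the known Gaussian $n$-point function with the same $n$. When the $E_a$ coincide, $q(E,\xi)$ depends on $\xi$ only through $\sum_a\xi_a$ and vanishes when this sum does. This explains why the factor $e^q$, although of order one, is not seen in the translation invariant bulk limit.

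\section{Conclusion}

For times up to a fixed multiple of $N$, and to all orders in $1/N$, the non-Gaussian part of a Wigner ensemble acts on the level correlations only through the generators $L_k$ of changes of the energy variable (Theorem \ref{th:rep}).

In the unitary class the ramp is given by the form $\int f_2\,df_1$, which is invariant under these changes. The plateau expresses the absence of frequencies above $T(E)$, and the $L_k$ create no new frequencies. Neither is therefore corrected, in the ranges of Theorems \ref{th:ramp} and \ref{th:plateau}.

Theorem \ref{th:rep} remains valid at the Heisenberg time itself and in the orthogonal class, but no cancellation is claimed there. Times much longer than $N$, the symplectic class, and matrices with a non-constant variance profile are not treated. In the last case the second cumulants no longer cancel in (\ref{eq:ward}).

\appendix

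\section{The a priori bound}
\label{ap:bound}

We use the local semicircle law and rigidity of \cite{EYY}, as stated under (\ref{eq:wigner}) in \cite[Section 2]{BK}. Let $G(z)=(H_u-z)^{-1}$ and let $\bar\lambda_i$ be the semicircle quantiles. For any $\delta\in(0,1)$ and $R>0$, outside an event of negligible probability,
\[
\sup_{|E|\le R}\max_{ij}|G_{ij}(E+iN^{-1+\delta})|\le2,\qquad
\sum_i|\lambda_i-\bar\lambda_i|\le N^\delta,\qquad\|H_u\|\le3 .
\]
In particular, for all $p$ and $\delta>0$,
\begin{equation}
\big\langle|\Tr g(H)-\av{\Tr g(H)}|^p\big\rangle^{1/p}\le CN^\delta\|g\|_{C^1}.
\label{eq:rigid}
\end{equation}

\begin{proof}[Proof of Lemma \ref{le:bound}]
Let $G^X$ be the resolvent of $H_u+X$, with $X$ as in (\ref{eq:norm}). Put
\[
\Gamma=1+\sup_X\ \sup_{|E|\le R,\ 0<|y|\le1/N}N|y|\max_{ij}|G^X_{ij}(E+iy)| .
\]
Always $\Gamma\le N+1$. Outside an event of negligible probability we have $\Delta\le N^{-1/4}$, and the resolvent series gives $|G^X_{ij}(E+iN^{-1+\delta})|\le3$. For $y>0$,
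\[
|\partial_yG^X_{ij}|\le\sum_k|G^X_{ik}G^X_{kj}|\le y^{-1}\max_k\operatorname{Im}G^X_{kk},
\]
so $y\max_{ij}|G^X_{ij}|$ is non-decreasing in $y$. Hence $\Gamma\le4N^\delta$ outside that event. Since $\delta$ is arbitrary, $\av{\Gamma^p}\le CN$ for each fixed $p$.

Let $g$ be supported in $[-R,R]$, with $|g^{(j)}|\le AN^j$ for $j\le r+2$. Let $\chi\in C_c^\infty(-1,1)$ equal one near $0$. The extension
\[
\tilde g(x+iy)=\chi(Ny)\sum_{j\le r+1}g^{(j)}(x)\frac{(iy)^j}{j!}
\]
satisfies $|\bar\partial\tilde g|\le CAN(N|y|)^{r+1}$, and its support has area $O(1/N)$. The Helffer--Sj\"ostrand formula reads $\Tr g(H_u+X)=\pi^{-1}\int\bar\partial\tilde g\,\Tr G^X\,dx\,dy$. A derivative of $\Tr G^X$ of order at most $r$ is a sum of $O(N)$ products of at most $r+1$ resolvent entries. Each entry is bounded by $\Gamma/(N|y|)$. Therefore $|m\Tr g|\le CAN\Gamma^{r+1}$.

Finally, Fourier inversion writes a wave packet as
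\[
(2\pi)^{-n}\int\hat W(k)\prod_a\chi_1(x_a)e^{i(N\xi_a+k_a)x_a}\,dk,
\]
with a fixed cutoff $\chi_1$. Each factor is such a $g$, with $A=C(1+|k|)^{r+2}$. The Leibniz rule gives $|mS_n(f)|\le CN^n\Gamma^{n(r+1)}\|W\|_{C^M}$, and (\ref{eq:apriori}) follows.
\end{proof}

\section{The Gaussian unitary ensemble}
\label{ap:gue}

All estimates in this appendix involve only finitely many derivatives of the amplitudes for each power of $1/N$.

\paragraph{Free fermions.}
Let $D=-iN^{-1}d/dx$ and $\mathcal H=D^2+x^2/4$. Its normalized eigenfunctions $\psi_k$, $k\ge0$, have eigenvalues $(k+\frac12)/N$. Let $P$ project onto those with $k<N$, and let $\Psi$ be their Slater determinant. The GUE eigenvalue density is $|\Psi|^2$, and its correlation functions are $\det P(x_a,x_b)$ \cite{Mehta}. For a bounded one-particle operator $B$, let $B^\sharp$ be the sum of its copies acting on the $N$ particles. Then
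\begin{equation}
[B^\sharp,B'^\sharp]=[B,B']^\sharp,\qquad
\|B^\sharp\Psi-\Tr(PB)\Psi\|=\|(1-P)BP\|_{HS}.
\label{eq:slater}
\end{equation}

Let $\Op$ be the semiclassical quantization with $\Op(w(x)g(\eta))=w\,g(D)$. The Fermi sea is the ellipse $\Sigma=\{\eta^2+x^2/4\le1\}$. We use the standard functional calculus \cite[Chapters 7--9]{DSj}. For $\phi\in C_c^\infty(\R)$, the operator $\phi(\mathcal H)$ has a Schwartz symbol with a complete expansion in $1/N$. Its leading term is $\phi(\eta^2+x^2/4)$, and the other terms vanish where this function is locally constant. Composing it with an operator whose symbol has separated support gives a negligible Schwartz symbol.

Write $P=P\phi(\mathcal H)$ or $1-P=(1-P)(1-\phi(\mathcal H))$ with a suitable $\phi$. For symbols $b$ with uniformly bounded derivatives we obtain:
\begin{enumerate}
\item[(a)] If $\supp b$ lies outside $\Sigma$, at a fixed distance from it, then $P\Op(b)$ and $\Op(b)P$ are negligible in trace norm.
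\item[(b)] If $\supp b$ lies inside $\Sigma$, at a fixed distance from its boundary, then $(1-P)\Op(b)$ and $\Op(b)(1-P)$ are negligible in trace norm.
\end{enumerate}
Note that $e^{iN\tau x}\Op(b)=\Op(b(x,\eta-\tau))e^{iN\tau x}$. For this operator, (a) and (b) therefore refer to the \emph{incoming} momentum $\eta$ when the projection is on the right. They refer to the \emph{outgoing} momentum $\eta+\tau$ when it is on the left.

One estimate is needed at the boundary of the sea. Let $t=N\tau>0$, with $\tau$ bounded, let $b$ have a fixed compact support, and fix $\delta>0$.
\begin{enumerate}
\item[(c)] Suppose that $k\ge l$ and $\eta\le-\tau/2-\delta$ on $\supp b$, or that $k\le l$ and $\eta\ge-\tau/2+\delta$ on $\supp b$. Then, for every $j$,
\[
\mathcal M(b):=(\psi_k,e^{itx}\Op(b)\psi_l)=O\big(N^{1/2}(t+|k-l|)^{-j}\big).
\]
\end{enumerate}
To see this, compute
\[
N[\mathcal H,e^{itx}\Op(b)]=e^{itx}\Op\big(t(2\eta+\tau)b+\mathcal Xb\big),
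\]
\[
\mathcal X=-2i(\eta+\tau)\partial_x+\frac i2x\partial_\eta-\frac1N\partial_x^2+\frac1{4N}\partial_\eta^2 .
\]
Taking matrix elements gives $\mathcal M(b)=\mathcal M(\mathcal X(b/d))$, where $d=k-l-t(2\eta+\tau)$. On the support, $|d|\ge|k-l|+2\delta t$, and all derivatives of $1/d$ are $O(1/|d|)$. Iterate $j$ times and use $\|\Op(b)\|_{HS}=(N/2\pi)^{1/2}\|b\|_{L^2}$.

For a general amplitude $W$, take the Fourier transform in $x_2,\dots,x_n$. Frequencies above $\sqrt N$ contribute negligibly. In both calculations below it is thus enough to treat
\[
f_1=w(x)e^{iN\xi_1x},\qquad f_b=e^{iN\xi_bx}\quad(b\ge2),
\]
with $\epsilon$ replaced by $\epsilon/2$ in (\ref{eq:below}).

\paragraph{The plateau.}
Write $w(x)=b_1(x,\eta)+b_2(x,\eta)$, with both terms supported over $\supp w$. Choose $b_1$ supported away from $\Sigma$ and $b_2$ in a small neighbourhood of $\Sigma$. The chord of $\Sigma$ above $x$ has length $T(x)/N\le|\xi_1|-\epsilon$. Hence the support of $b_2$, shifted by $\xi_1$ in $\eta$, is also away from $\Sigma$. By (a), $Pf_1P$ is negligible. Expanding the determinant writes $\av{S_n^{\ne}(f_1\otimes\dots\otimes f_n)}_0$ as a sum of products of traces $\Tr(Pf_aPf_b\cdots)$. Each trace is $O(N)$, and one in each product contains $Pf_1P$. This proves the GUE statement used in Theorem \ref{th:plateau}.

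\paragraph{The ramp.}
Let $\xi_1\ge N^{\epsilon-1}$, $p=\min_I\sqrt{1-x^2/4}$ and $\delta=\epsilon/16$. The positive $\xi_a$ sum to at most $2p-8\delta$, and so do the moduli of the negative ones. The rectangle $I\times[-p+\delta,p-\delta]$ lies inside $\Sigma$, at a fixed distance from its boundary. Put
\[
\eta_0=p-\xi_1-2\delta\ \ge\ -\xi_1/2+2\delta .
\]
Let $\chi$ be a smooth step, equal to $1$ below $\eta_0-\delta$ and to $0$ above $\eta_0+\delta$. Split the multiplication operator as
\[
f_1=X+Y,\qquad X=f_1\chi(D),\qquad Y=f_1(1-\chi)(D).
\]

We first show that $X^\sharp\Psi$ and $(Y^\sharp)^*\Psi$ are negligible. By (\ref{eq:slater}), it suffices to bound $(1-P)XP$, $\Tr PX$, $PY(1-P)$ and $\Tr PY$. Divide $\chi$ smoothly into parts supported in
\[
(-\infty,-2],\qquad[-3,-\xi_1/2-\delta],\qquad[-\xi_1/2-2\delta,\eta_0+\delta].
\]
The first part is handled by (a) and the second by (c). The third has outgoing momenta in $[-p+\delta,p-\delta]$, so (b) applies. Its trace is negligible because $\int f_1$ is negligible and
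\begin{equation}
\Tr\big(f\,g(D)\big)=\frac N{2\pi}\int f\int g .
\label{eq:trace}
\end{equation}
Similarly, divide $1-\chi$ into parts supported in $[-\xi_1/2+\delta,3]$ and in $[2,\infty)$, and use (c) and (a).

Let $A_-$ be the set of $b\ge2$ with $\xi_b<0$, and $A_+$ the set of the other $b\ge2$. The operators $F_a=f_a^\sharp$ commute and have norm $O(N)$. We may thus write
\begin{equation}
\av{F_1\cdots F_n}_0=\Big(\Psi,\ \prod_{b\in A_+}F_b\ (Y^\sharp+X^\sharp)\prod_{b\in A_-}F_b\ \Psi\Big).
\label{eq:split}
\end{equation}
For a set $S$ of indices $b\ge2$, let $X_S$ be the iterated commutator $[\cdots[X,f_b],\dots,f_{b'}]$ over $S$, and put $\xi_S=\sum_{b\in S}\xi_b$. Then
\[
X_S=f_1e^{iN\xi_Sx}\,\chi_S(D),
\]
where $\chi_S$ arises from $\chi$ by applying the differences $g\mapsto g(\cdot+\xi_b)-g$ for $b\in S$. If $S\neq\emptyset$, then $\chi_S$ has compact support. Its integral is $-\xi_b$ for $S=\{b\}$, and zero for $|S|\ge2$. By (\ref{eq:trace}),
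\begin{equation}
\Tr X_{\{b\}}=\frac1{2\pi i}\int f_1'f_b\,dx,\qquad \Tr X_S=0\quad(|S|\ge2).
\label{eq:anomaly}
\end{equation}

In (\ref{eq:split}), move $X^\sharp$ to the right and $Y^\sharp$ to the left. Since $[f_b,Y]=[X,f_b]$,
\begin{align*}
X^\sharp\prod_{A_-}F_b&=\Big(\prod_{A_-}F_b\Big)X^\sharp+\sum_{\emptyset\ne S\subset A_-}\Big(\prod_{A_-\setminus S}F_b\Big)X_S^\sharp,\\
\Big(\prod_{A_+}F_b\Big)Y^\sharp&=Y^\sharp\prod_{A_+}F_b+\sum_{\emptyset\ne S\subset A_+}(-1)^{|S|-1}X_S^\sharp\prod_{A_+\setminus S}F_b .
\end{align*}
The first term on the right of each line contributes negligibly, as shown above.

For $\emptyset\ne S\subset A_-$, the function $\chi_S$ is supported in $[\eta_0-\delta,\eta_0+\delta+|\xi_S|]$. The outgoing momenta of $X_S$ therefore lie in
\[
[\,p-3\delta-|\xi_S|,\ p-\delta\,]\subset[-p+\delta,p-\delta].
\]
By (b) and (\ref{eq:slater}), $X_S^\sharp\Psi=(\Tr X_S)\Psi$ up to a negligible error. For $\emptyset\ne S\subset A_+$, the incoming momenta lie in
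\[
[\,\eta_0-\delta-\xi_S,\ \eta_0+\delta\,]\subset[-p+\delta,p-\delta],
\]
so the same holds for $X_S^\sharp$ acting to the left. With (\ref{eq:anomaly}) we obtain
\[
\av{F_1\cdots F_n}_0=\sum_{b\ge2}\frac1{2\pi i}\int f_1'f_b\,dx\ \Big\langle\prod_{c\ne1,b}F_c\Big\rangle_0+O(N^{-K})
\]
for every $K$. This says that the GUE average of (\ref{eq:stein}) is negligible, as used in Theorem \ref{th:ramp}.

\begin{thebibliography}{99}
\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed., Elsevier (2004).
\bibitem{Efetov} K. B. Efetov, Adv. Phys. \textbf{32} (1983) 53.
\bibitem{KM} V. E. Kravtsov and A. D. Mirlin, JETP Lett. \textbf{60} (1994) 656.
\bibitem{AA} A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. \textbf{75} (1995) 902.
\bibitem{Lucic} V. Lu\v{c}i\'{c}, \emph{Random matrix theory by the supersymmetry method beyond the sigma-model}, arXiv preprint (February 1996).
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B \textbf{402} (1993) 613.
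\bibitem{ACKM} J. Ambj\o rn, L. Chekhov, C. F. Kristjansen and Yu. Makeenko, Nucl. Phys. B \textbf{404} (1993) 127.
\bibitem{BH} E. Br\'ezin and S. Hikami, Phys. Rev. E \textbf{55} (1997) 4067.
\bibitem{TV} T. Tao and V. Vu, Acta Math. \textbf{206} (2011) 127.
\bibitem{BEYY} P. Bourgade, L. Erd\H{o}s, H.-T. Yau and J. Yin, Comm. Pure Appl. Math. \textbf{69} (2016) 1815.
\bibitem{EY} L. Erd\H{o}s and H.-T. Yau, \emph{A Dynamical Approach to Random Matrix Theory}, AMS (2017).
\bibitem{GHW} A. Guionnet, J. Huang and X. Wang, \emph{Bulk universality for polynomials of Wigner matrices}, arXiv:2612.10014.
\bibitem{KKP} A. M. Khorunzhy, B. A. Khoruzhenko and L. A. Pastur, J. Math. Phys. \textbf{37} (1996) 5033.
\bibitem{HK} Y. He and A. Knowles, \emph{Mesoscopic eigenvalue density correlations of Wigner matrices}, arXiv:1808.09436.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, Comm. Math. Phys. \textbf{401} (2023) 1665.
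\bibitem{EK} L. Erd\H{o}s and O. Kolupaiev, \emph{Beyond normal fluctuations in local laws for Wigner matrices}, arXiv:2609.03924.
\bibitem{DS} P. Diaconis and M. Shahshahani, J. Appl. Probab. \textbf{31A} (1994) 49.
\bibitem{Rains} E. M. Rains, Probab. Theory Related Fields \textbf{107} (1997) 219.
\bibitem{Weingarten} D. Weingarten, J. Math. Phys. \textbf{19} (1978) 999.
\bibitem{Shch} M. Shcherbina, J. Math. Phys. \textbf{55} (2014) 043504.
\bibitem{BFG} F. Bekerman, A. Figalli and A. Guionnet, Comm. Math. Phys. \textbf{338} (2015) 589.
\bibitem{Tomonaga} S. Tomonaga, Prog. Theor. Phys. \textbf{5} (1950) 544.
\bibitem{ML} D. C. Mattis and E. H. Lieb, J. Math. Phys. \textbf{6} (1965) 304.
\bibitem{TV4} T. Tao and V. Vu, \emph{Random matrices: localization of the eigenvalues and the necessity of four moments}, arXiv:1005.2901.
\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{15} (2012) 1250003.
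\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, Adv. Math. \textbf{229} (2012) 1435.
\bibitem{BK} F. Benaych-Georges and A. Knowles, \emph{Lectures on the local semicircle law for Wigner matrices}, arXiv:1601.04055.
\bibitem{DSj} M. Dimassi and J. Sj\"ostrand, \emph{Spectral Asymptotics in the Semi-Classical Limit}, Cambridge University Press (1999).
\end{thebibliography}

\end{document}
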